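# Vector Merging by Pure Dynamic Programming: the Threshold for Almost Linear Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The vector merging problem of Kellerer and Pferschy combines an arbitrary vector $A$ of length $n$ with the partial sums of a sorted vector $B$. The known fast algorithms branch on the entries of $A$. We ask how much of their speed-up is available to a fixed recursion that takes minima and adds constants, where the recursion may depend on $B$ but not on $A$. For every sorted $B$ with integer entries in $[0,W]$, $W\ge2$, and every fixed $\eta\in(0,1]$, we construct such a recursion with $O(n^{1+\eta}(\log W)^{O(1/\eta^2)})$ operations. An example shows that $\Omega(n\min\{n,\log W\})$ operations can be necessary. Hence the worst-case size is $n^{1+o(1)}$ if and only if $\log W=n^{o(1)}$.

The construction is applied to the knapsack recursion and to transportation problems on grids with separable convex integer costs.

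**Keywords:** dynamic programming, knapsack problem, min-plus convolution, tropical circuits

## 1. Introduction

In the *0–1 knapsack problem* (KP), items with positive integer profits and weights are given, and a most profitable subset of bounded total weight is sought. Dynamic programming by profits maintains a table of minimal weights and inserts an item of profit $p$ and weight $w$ by

$$f_{\rm new}(x):=\min\{f(x),\,f(x-p)+w\}.\tag{1}$$

Kellerer and Pferschy (2004) insert all items of equal profit together. They isolate this task as the *vector merging problem* VM and solve it in $O(n\log n)$ time for vectors of length $n$. The matrix searching method of Aggarwal et al. (1987) achieves $O(n)$; see Axiotis and Tzamos (2019) for its use in (KP). The running time of VM is therefore settled.

These algorithms give up a feature of (1). That recursion is *pure*: it is a fixed sequence of minima and additions, and thus a shortest path network that can be built into a flow model or a linear program. In contrast, the fast algorithms inspect the table to decide which entries to combine. Pure recursions have been studied as tropical circuits and incremental dynamic programs (Jukna, 2014, 2015). We determine for which sizes of the weights they can solve VM with almost linearly many operations.

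Table 1 compares the bounds for integer weights up to $W\ge2$. Throughout, $\eta\in(0,1]$ is fixed and $\gamma=O(1/\eta^2)$ is a constant depending only on $\eta$.

*Table 1.* Worst-case number of operations for VM.

| Source | Pure | Operations |
|---|---|---|
| Kellerer and Pferschy (2004) | no | $O(n\log n)$ |
| Aggarwal et al. (1987) | no | $O(n)$ |
| Recursion (1) | yes | $O(n^2)$ |
| One sliding-window minimum (Gil and Werman, 1993) per distinct weight | yes | $O(nW)$ |
| This paper, upper bound | yes | $O(n^{1+\eta}(\log W)^\gamma)$ |
| This paper, lower bound | yes | $\Omega(n\min\{n,\log W\})$ |

The closest earlier construction we know is that of Chang et al. (2018). It realizes a unit-Monge matrix, whose vertically adjacent entries differ by at most one, with $O(n\log n)$ arcs. For general Monge matrices with polynomially bounded entries, a counting argument excludes networks of almost linear size with polynomially bounded integer lengths. For VM we know of no earlier subquadratic pure recursion valid for all instances with $W=n$.

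Our bounds locate the threshold for almost linear size, but leave the correct power of $\log W$ open. The constants in the upper bound are large.

Section 2 contains the example, Section 3 the construction and Section 4 the applications. We first fix the problem and the model.

**Problem VM.** Let $0\le B[0]\le\dots\le B[n-1]$ and put $S(d):=B[0]+\dots+B[d]$. For a real vector $A$, compute

$$C[k]:=\min\{A[\ell]+S(k-\ell)\mid 1\le\ell\le k\},\qquad k=1,\dots,n.$$

A *pure program* for $B$ is a straight-line program that computes $C$ for all $A$ by operations $\min\{X,Y\}$ and $X+c$, with real constants $c$. Both its structure and its constants may depend on $B$. Allowing sums of two input-dependent values would not help: for $A\equiv-t$, an output using such a sum would be at most $-2t+O(1)$.

A *network* is an acyclic digraph with real arc lengths, *entries* without incoming arcs, and *exits* without outgoing arcs. It *solves VM for $B$* if the distance from entry $\ell$ to exit $k$ is $S(k-\ell)$ for $\ell\le k$ and $\infty$ otherwise. Pure programs and such networks translate into each other, with a constant factor between operations and arcs. Let $T(n,W)$ be the number of arcs needed for the worst sorted integer vector $B$ with entries in $[0,W]$.

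## 2. A lower bound for VM

Strict convexity of $S$ prevents certain paths from sharing nodes.

**Observation 1.** *Suppose that $B[d]<B[d+1]$. In a network solving VM for $B$, shortest paths from $\ell$ to $\ell+d$ and from $\ell'$ to $\ell'+d$ are node-disjoint whenever $\ell<\ell'$.*

**Proof:** Otherwise exchange their tails at a common node, and put $t:=\ell'-\ell$. The new paths have offsets $d+t$ and $d-t$ and total length $2S(d)$. Hence $t\le d$ and $S(d+t)+S(d-t)\le2S(d)$. But $S(d+t)-S(d)\ge tB[d+1]>tB[d]\ge S(d)-S(d-t)$. □

Let $M:=\min\{\lfloor n/2\rfloor,\lfloor\log_2W\rfloor\}$. Take $B[0]:=0$ and $B[j]:=2^{\min\{j-1,M\}}$ for $j\ge1$, so that $S(d)=2^d-1$ for $d\le M$.

Consider a network for this $B$ and delete all nodes not reachable from an entry. Let $\pi(v)$ be the least distance from an entry to $v$, and add $\pi(u)-\pi(v)$ to the length of each arc $(u,v)$. The new lengths $c(e)$ are nonnegative. Since $\pi$ vanishes at all entries and exits, the distances between them are unchanged.

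For each $d=1,\dots,M$, choose a shortest path for each of the $n-d$ pairs with offset $d$. Let $\mathcal A_d$ be the set of their arcs. By Observation 1,

$$\sum_{e\in \mathcal A_d}\frac{c(e)}{S(d)}=n-d\ge \frac n2.$$

Every term is at most one, and $S(d+1)\ge2S(d)$ for $d<M$. When we sum over $d$, each arc therefore contributes at most two. This proves

**Theorem 2.** *For $n,W\ge2$ we have $T(n,W)\ge\frac n4\min\{\lfloor n/2\rfloor,\lfloor\log_2W\rfloor\}$.*

## 3. Pure dynamic programming of almost linear size for VM

The main work concerns a rectangular part of the matrix $S(k-\ell)$.

**Proposition 3.** *Let $I$ and $J$ be intervals of at most $n$ integers. Let $S$ be a convex integer-valued function on $J-I$ with $|S|\le W$, where $W\ge2$. There is a network with entries $I$, exits $J$ and $O(n^{1+\eta}(\log W)^\gamma)$ arcs in which the distance from $\ell$ to $k$ is $S(k-\ell)$. It can be constructed within the same time bound. Its arc lengths have absolute value at most $Wn^{O(1)}$ and a common denominator depending only on $\eta$.*

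We describe the network by a nondeterministic procedure that makes payments. Its configurations are the nodes, its transitions are the arcs, and the payments are the arc lengths.

A configuration can store little more than the current position, so it cannot also store the offset $k-\ell$. We split the offset into $s$ digits and guess a digit afresh whenever it is needed. Payments that depend on several digits are obtained by polynomial interpolation, with the digits of the position serving as borrowed memory. Finally, the convexity of $S$ makes inconsistent guesses unprofitable.

Borrowed memory is the subject of catalytic computation (Buhrman et al., 2014). Our use of it adapts the interpolation method of Cook and Mertz (2024). This is related to decoding along lines (Beaver and Feigenbaum, 1990) and is interpreted as information retrieval by Henzinger et al. (2026). Forcing vectors to be equal through a sum of squares goes back to Behrend (1946). The task here is to make these tools work when the digits are guessed and never stored together.

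### 3.1. Parameters and colours

Fix an integer $s\ge3$. Constant factors in this section may depend on $s$.

Translate the intervals so that $I\subseteq[0,n)$ and $J\subseteq[n,2n)$. A linear function added to $S$ can be compensated at the entries and exits, and a positive factor can be divided out at the end. After extending $S$ and increasing $W$ by a constant factor, we may thus assume that $S:\mathbb Z\to2^s\mathbb Z$ and that

$$\sigma(x):=S(x+1)-S(x)$$

is nondecreasing, lies in $[0,W]$ and vanishes for $x<0$. Write $L_a(x):=S(a)+\sigma(a)(x-a)$ for the tangent at $a$.

Let $q$ be the least prime with $q^{s^5}\ge2n$, and put

$$m:=s^4,\qquad K:=q^{s^3},\qquad R:=K^s=q^m.$$

Then $2n\le R^s=O(n)$ by Bertrand's postulate. Let $\beta=O(\log (nW))$ be one more than the number of bits of $4WR^{s+1}$, and put

$$Q:=\beta q^s,\qquad E:=\kappa QK^2.$$

The integer $\kappa\ge2\cdot4^s$ depends only on $s$ and is fixed in Section 3.2. We may assume

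$$R\ge2^{s+1}E.\tag{2}$$

Indeed, $R/(q^sK^2)\ge R^{1/4}$. If (2) fails, then $\beta^{4s}=\Omega(n)$, and the complete bipartite network has only $O(n\beta^{4s})$ arcs.

A *register* holds a vector in $\mathbb Z^s$. We use the following notation.

- For $0\le g<R$, $[g]\in\{0,\dots,K-1\}^s$ is the vector of base-$K$ digits of $g$.
- $\operatorname{val}:\mathbb Z^s\to\mathbb Z$ is the linear map with $\operatorname{val}[g]=g$.
- For $y\in\mathbb Z^s$, $\bar y\in\mathbb F_q^m$ lists the base-$q$ digits of the residues modulo $K$ of its coordinates. We write $\bar g$ for $\overline{[g]}$.
- For $\xi\in\mathbb F_q^m$, $y\oplus\xi$ is the vector that has the same integer quotients by $K$ as $y$ and has digit list $\bar y+\xi$. Thus $(y\oplus\xi)\oplus(-\xi)=y$.

Partition $\mathbb F_q^m$ into $O(1)$ *boxes*, each a product of sets of size at most $h:=\lfloor(q-2)/m\rfloor+1$.

For $0\le i\le s$, an *$i$-cell* is an interval $[a,a+R^i)\subseteq[0,R^s)$ with $R^i\mid a$. We name it by $a$. Its *label* is $(a/R^i)\bmod R$, and its *window* is $[a-ER^i,a+ER^i]$. Its *class* $\mu$ is

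$$\sigma(a+ER^i)-\sigma(a-ER^i)$$

rounded up to a power of two, with zero left unchanged. Summing slopes gives

$$0\le S(x)-L_a(x)\le\mu|x-a|\quad\text{for all integers $x$ in the window.}\tag{3}$$

The *type* of an $i$-cell with label $g$ consists of:

1. its class;
2. its rank from the left among the $i$-cells of that class, modulo $6E^3$;
3. the residue of $g$ modulo $2^s$;
4. the box containing $\bar g$.

The *colour* of an offset $d\in[0,R^s)$ is the list of types of the cells of levels $0,\dots,s-1$ that contain it. There are $O((\beta E^3)^s)$ colours. For each colour that occurs, we build a network with two properties:

**(A)** If $k-\ell$ has this colour, some path from $\ell$ to $k$ has length $S(k-\ell)$.

**(B)** For all $\ell\in I$ and $k\in J$, every path from $\ell$ to $k$ has length at least $S(k-\ell)$.

The union of these networks, sharing only entries and exits, has the required distances.

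Fix a colour, and call a cell *admissible* if it contains an offset of this colour. Let $U_i$ be the set of labels of admissible $i$-cells and $\mu_i$ their common class. The window of an $i$-cell lies in the window of the $(i+1)$-cell containing it, so $\mu_i\le\mu_{i+1}$. Define

$$b_i:=\mu_iER^i,\qquad\omega_i:=2^sb_i.$$

Then $b_i\le b_{i+1}/R$ and $b_s\le2WR^{s+1}$.

### 3.2. The procedure

There are *position registers* $z_0,\dots,z_{s-1}$ and two *spare registers* $x_0,x_1$. Put

$$Z_i:=\sum_{r<i}R^r\operatorname{val}(z_r).$$

A run from entry $\ell=\sum_r\ell_rR^r$, with $0\le\ell_r<R$, starts with $z_r=[\ell_r]$ and zero spare registers, and pays $-\sigma(0)\ell$. If it finishes with $k:=Z_s\in J$, it pays $L_0(k)$ and leaves at exit $k$. Writing $D:=k-\ell$, these two payments total $L_0(D)$.

In between, the run executes *rounds*. Their levels form the sequence $\Pi_0$, where $\Pi_s$ is empty and

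$$\Pi_j:=\Pi_{j+1},\ j,\ \Pi_{j+1}.$$

For $s=3$ this is $2,1,2,0,2,1,2$. There are $2^i$ rounds of level $i$, called $i$-rounds.

The stretch strictly between two consecutive $i$-rounds is an *$i$-span*. It contains exactly one round of level below $i$, its *centre*. Conversely, every round of level below $i$ is the centre of an $i$-span.

During a $j$-round we use the names

$$y_j:=x_{j\bmod2},\qquad y_{j+1}:=x_{(j+1)\bmod2},\qquad y_i:=z_{i-1}\quad(j+2\le i<s).$$

These are distinct registers, and none of them is among $z_0,\dots,z_j$.

We first describe how a $j$-round *looks up* a function $\varphi:U_{j+1}\times\dots\times U_{s-1}\to\{0,1\}$. Interpolation on a product of boxes gives a polynomial $F$ over $\mathbb F_q$, of degree below $h$ in each variable, with

$$F(\bar u_{j+1},\dots,\bar u_{s-1})=\varphi(u_{j+1},\dots,u_{s-1}).$$

Its total degree in each block of $m$ variables is at most $m(h-1)\le q-2$. The lookup sets an accumulator $\alpha\in\mathbb F_q$ to zero, calls **Read**$(j+1)$ from figure 1, and returns $\alpha$.

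> **Probe**$(i,\theta)$:
> guess $e\in U_i$; set $y_{i-1}:=y_{i-1}\oplus\theta\bar e$ and $y_i:=y_i+[e]$; pay $\omega_i\|[e]\|^2$; forget $e$.
>
> **Read**$(i)$, for $i<s$:
> for each $\lambda_i\in\mathbb F_q\setminus\{0\}$, execute **Probe**$(i,1/\lambda_i)$, **Read**$(i+1)$, **Probe**$(i,-1/\lambda_i)$.
>
> **Read**$(s)$:
> $\alpha:=\alpha+(-1)^{s-1-j}F(\lambda_{j+1}\bar y_j,\dots,\lambda_{s-1}\bar y_{s-2})$.

*Figure 1.* Lookup within a $j$-round. The norm is Euclidean.

A call of **Probe**$(i,\cdot)$ is an *$i$-probe*, and its $\oplus$ operation is its *mask*. All $i$-probes of an $i$-span occur in the centre, and their number does not depend on the guesses. The register that the centre calls $y_i$ is the *tally* of the span.

Figure 2 gives the $t$-th of the $N=2^j$ rounds of level $j$. Given its guess $g$ and the current value of $Z_j$, consider the following functions of $(u_{j+1},\dots,u_{s-1})$:

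$$a':=\sum_{r>j}u_rR^r,\qquad a:=a'+gR^j,$$

$$\Phi:=\frac{S(a)-L_{a'}(a)}N+\big(\mathbf 1_{t=N}-\mathbf 1_{t=1}\big)\big(\sigma(a)-\sigma(a')\big)Z_j.\tag{4}$$

The *flag* is one if the $j$-cell $a$ is admissible and zero otherwise. The *word* is $\Phi+b_{j+1}$ if the flag is one and zero otherwise.

> 1. Guess $g\in U_j$.
> 2. If $t>1$, let $y$ be the tally and $\nu$ the number of $j$-probes of the preceding $j$-span. Pay $\omega_j(\nu\|[g]\|^2-2\langle[g],y\rangle)$, then set $y:=y-\nu[g]$.
> 3. Set $z_j:=z_j+\big[\lfloor(g+t-1)/N\rfloor\big]$.
> 4. Look up the flag and abort unless the result is $1$. Pay $-b_{j+1}$. For $r=0,\dots,\beta-2$, look up bit $r$ of the word and pay $2^r$ if the result is $1$.
> 5. If $t<N$, pay $2\omega_j\langle[g],y\rangle$, where $y$ is the tally of the next $j$-span. Forget $g$ in either case.

*Figure 2.* A round of level $j$.

With all loops unrolled, the procedure has $O(Q)$ instructions. Each probe and each execution of line 3 changes a coordinate by at most $K$. The changes in line 2 add up to $O(QK)$. Thus all coordinates remain $O(QK)$ in absolute value, whatever is guessed and independently of $\kappa$. We admit only configurations in this range and choose $\kappa$ so that

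$$2^s|Z_i|\le ER^i,\qquad2^{s+2}|\langle[g],y\rangle|\le E\tag{5}$$

for all $i$, all $0\le g<R$ and all registers $y$.

For admissible $a$, the number $\Phi$ is an integer. By (3) and (5),

$$|\Phi|\le\mu_{j+1}(R^{j+1}+ER^j)\le b_{j+1}.$$

The word therefore lies in $[0,2b_{j+1}]$ and fits into $\beta-1$ bits. Since $g$ and $Z_j$ do not change in line 4, the polynomial $F$ is determined by the configuration and stays fixed during each lookup.

### 3.3. Correctness

Call level $i$ *consistent* in a run if all guesses in line 1 of the $i$-rounds and in the $i$-probes have the same value $u_i$. Level $0$ has only one guess and is always consistent.

**Lemma 4.** *If all levels above $j$ are consistent, every lookup of a function $\varphi$ in a $j$-round returns $\varphi(u_{j+1},\dots,u_{s-1})$.*

**Proof:** Write $\xi_r:=\lambda_r\bar y_{r-1}$. We show by descending induction that **Read**$(i)$ adds

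$$(-1)^{i-1-j}F(\xi_{j+1},\dots,\xi_{i-1},\bar u_i,\dots,\bar u_{s-1})$$

to $\alpha$. For $i=s$ this is the definition.

For $i<s$, the call changes no registers except $y_{i-1},\dots,y_{s-1}$, so $\xi_{j+1},\dots,\xi_{i-1}$ stay fixed. The inner call does not change $y_{i-1}$, and hence the two masks of each iteration cancel. If $\zeta$ is the initial value of $\bar y_{i-1}$, the inner call sees $\xi_i=\bar u_i+\lambda_i\zeta$.

A univariate polynomial $G$ of degree at most $q-2$ satisfies $\sum_{\lambda\ne0}G(\lambda)=-G(0)$. This proves the induction step, and $i=j+1$ gives the lemma. □

The order of nesting matters here. An $i$-probe disturbs $y_i$, but only between complete calls of **Read**$(i+1)$, whose result does not depend on $y_i$.

**Lemma 5.** *Suppose that all levels above $i$ are consistent in a run that does not abort.*

*(a) During an $i$-span, its tally changes by the sum of the vectors $[e]$ guessed in its $i$-probes.*

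*(b) For $r\ge i$, the net change of $z_r$ over the run is the change made by line 3.*

*(c) In line 4 of the first $i$-round, $Z_i$ has its initial value. In line 4 of the last $i$-round, it has its final value.*

**Proof:** The two masks of an iteration at a consistent level cancel, and no other operation changes their register in between. We may ignore such masks.

A position register $z_r$ is changed only by line 3 of $r$-rounds, line 2 of $(r+1)$-rounds, additions of $(r+1)$-probes, and masks of $(r+2)$-probes. Probes affect it only within rounds of level below $r$.

We prove (a) by descending induction on $i$. By the induction hypothesis and consistency, for $i'>i$ the additions of $i'$-probes to the tally of an $i'$-span are exactly removed by line 2 of the next $i'$-round.

If the centre of our $i$-span has level at most $i-2$, the tally is $z_{i-1}$. The span contains no round of level $i-1$ or $i$, so the list above gives the claim.

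Otherwise the centre has level $i-1$ and the tally is $x_{i\bmod2}$. Within the centre, this register is changed only by the additions of $i$-probes and by masks of level $i+1$. Apart from masks, its other changes within the span are additions and subtractions belonging to $i'$-spans with $i'\equiv i\pmod 2$, $i'\ge i+2$, and centre of level $i'-1$. Such a span and its two bounding rounds contain only rounds of level above $i$. They lie entirely within our span, so these changes cancel.

Part (b) follows from the list and the cancellation at level $r+1$. For (c), the list shows that $z_0,\dots,z_{i-1}$ change only in rounds of level below $i$ and in line 2 of $i$-rounds. All these changes occur after line 4 of the first $i$-round and before line 4 of the last. □

Consider a run that reaches an exit. Let $P_i$ be the sum of the payments made by $i$-probes and those made directly in lines 2, 4 and 5 of $i$-rounds. The length of the run is

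$$L_0(D)+\sum_{i<s}P_i.$$

Suppose that all levels above $i$ are consistent. Put $N:=2^i$ and $a':=\sum_{r>i}u_rR^r$. Let $g_1,\dots,g_N$ be the guesses of the $i$-rounds and $a_t:=a'+g_tR^i$. By Lemma 4 and the flag test, all $a_t$ are admissible.

The $g_t$ have a common residue $\rho$ modulo $N$. Since $\sum_{t=1}^N\lfloor(\rho+t-1)/N\rfloor=\rho$, the executions of line 3 increase $\operatorname{val}(z_i)$ by $\frac1N\sum_tg_t$ in total. If $Z$ and $Z'$ are the initial and final values of $Z_i$, Lemma 5(b) gives

$$D=\frac1N\sum_ta_t+Z'-Z.$$

Define

$$v_t:=a_t+N(\mathbf 1_{t=N}Z'-\mathbf 1_{t=1}Z).$$

These integers have mean $D$. By (5), each $v_t$ lies in the window of $a_t$.

By (4), Lemma 4 and Lemma 5(c), the direct payments in line 4 of round $t$ total $(L_{a_t}(v_t)-L_{a'}(v_t))/N$. Consequently,

$$L_{a'}(D)+P_i=\frac1N\sum_tL_{a_t}(v_t)+H_i,\tag{6}$$

where $H_i$ collects the $i$-probes and lines 2 and 5 of the $i$-rounds. Let $y^{(t)}$ be the value of the tally at the start of the $t$-th $i$-span. Using Lemma 5(a) and completing squares, we obtain

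$$H_i=\omega_i\sum_{t<N}\Big(\sum_e\big\|[e]-[g_{t+1}]\big\|^2+2\big\langle[g_t]-[g_{t+1}],y^{(t)}\big\rangle\Big).\tag{7}$$

Here $e$ runs through the guesses of the $i$-probes in that span. By (5), $H_i\ge-E\omega_i$.

If level $i$ is also consistent, then $H_i=0$ and (6) becomes

$$L_{a'}(D)+P_i=L_a(D),\qquad a=a'+u_iR^i.\tag{8}$$

**Lemma 6.** *The network has properties (A) and (B).*

**Proof:** If all levels are consistent, then $D=\sum_iu_iR^i$, and (8) telescopes to the length $L_D(D)=S(D)$. A run that always guesses the digits of an offset of our colour passes all flag tests by Lemma 4. This proves (A), and it proves (B) for consistent runs.

Otherwise let $i\ge1$ be the highest inconsistent level. Lookups in lower rounds may return wrong values. However, their bit payments are nonnegative, as are all payments of probes. Thus (5) yields

$$P_j\ge-2^jb_{j+1}-E\omega_j.$$

By (2) and $b_j\le b_{j+1}/R$,

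$$\sum_{j<i}P_j\ge-(2^i-1)b_i-\frac{2^{s+1}E}{R}\,b_i\ge-2^ib_i.$$

Use (8) for the levels above $i$ and (6) for level $i$. By (3), $L_{a_t}(v_t)\ge S(v_t)-b_i$. Since $(2^i+1)b_i\le\omega_i$, the length of the run is at least

$$S(D)+\Delta+H_i-\omega_i,\qquad\text{where }\ \Delta:=\frac1N\sum_tS(v_t)-S(D)\ge0.$$

It remains to show that $\Delta+H_i\ge\omega_i$.

*Case 1: all $g_t$ are equal.* Then some $i$-probe guessed a different value. The inner products in (7) vanish and one square is at least one. Hence $H_i\ge\omega_i$.

*Case 2: $a_t<a_{t'}$ for some $t,t'$.* The ranks of these two cells in their class differ by at least $6E^3$. Between them there is therefore an $i$-cell $a^*$ of class $\mu_i$, at distance at least $3E^3R^i$ from both. Every integer $\tau$ in the window of $a^*$ satisfies

$$\tau-v_t\ge E^3R^i,\qquad v_{t'}-\tau\ge E^3R^i.$$

Write $S(x)=S(0)+\sum_\tau\delta_\tau(x-\tau)_+$, where $\delta_\tau:=\sigma(\tau)-\sigma(\tau-1)\ge0$. The contribution of $\tau$ to $\Delta$ is

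$$\frac{\delta_\tau}N\min\Big\{\sum_r(v_r-\tau)_+,\ \sum_r(\tau-v_r)_+\Big\}.$$

This is always nonnegative, and it is at least $\delta_\tau E^3R^i/N$ in the window of $a^*$. There the $\delta_\tau$ sum to at least $\mu_i/2$. As $N\le2^{s-1}$ and $E\ge2\cdot4^s$,

$$\Delta\ge\frac{\mu_iE^3R^i}{2^s}=\frac{E^2}{4^s}\,\omega_i\ge(E+1)\omega_i.$$

Together with $H_i\ge-E\omega_i$, this proves the claim. □

### 3.4. Size of the network

A configuration consists of one of $O(Q)$ instructions, the accumulator, the guess $g$ of the current round, and $s+2$ registers. The instruction determines all loop variables. Each register has $O((QK)^s)=O(Q^sR)$ possible values. A configuration has at most $R$ successors, all at the next instruction, so the network is acyclic.

Since $q\le Q$, one colour needs

$$O\big(Q^2R^2(Q^sR)^{s+2}\big)$$

arcs. The number of colours is $O((\beta E^3)^s)=O(Q^{4s}R^6)$. Using $q^{s(s^2+6s+2)}\le R^2$, the total is

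$$O\big(R^{s+10}Q^{s^2+6s+2}\big)=O\big(n^{1+12/s}\beta^{s^2+6s+2}\big).$$

To build the network, find the colours by scanning the cells. For each colour, lookup, guess $g$ and content of $z_0,\dots,z_{j-1}$, tabulate $F$ at its $R^{s-1-j}$ arguments. The total number of table entries is within the bound just obtained. Interpolating in one variable at a time costs $O(q^2)$ field operations per entry.

All arc lengths are integers of absolute value at most $Wn^{O(1)}$ before the initial scaling by $2^s$ is undone. The construction time thus exceeds the size bound by a factor of at most $R\beta^{O(1)}$. Taking $s:=\lceil26/\eta\rceil$ and absorbing powers of $\log n$ proves Proposition 3. □

For VM we must also exclude paths from $\ell$ to $k<\ell$. Halve the index range, apply Proposition 3 to the entries in the first half and the exits in the second, and recurse on both halves. A single index needs one arc of length $B[0]$.

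The resulting networks share only entries and exits, so no additional paths arise. At each of the $O(\log n)$ depths, the rectangles have total side length $O(n)$, and $0\le S\le nW$. Applying the proposition with $\eta/2$, we arrive at

**Theorem 7.** *Let $\eta\in(0,1]$ be fixed and $W\ge2$. For every sorted integer vector $B$ with entries in $[0,W]$, VM has a pure program with $O(n^{1+\eta}(\log W)^\gamma)$ operations, where $\gamma=O(1/\eta^2)$. The program can be constructed from $B$ within the same time bound.*

Theorems 2 and 7 together give the threshold.

**Corollary 8.** *For $W=W(n)\ge2$, we have $T(n,W)=n^{1+o(1)}$ if and only if $\log W=n^{o(1)}$.*

## 4. Pure dynamic programming for (KP) and for transportation problems

Consider a knapsack table indexed by the profits $0,\dots,UB$, and suppose that $m_p$ items have profit $p$. As in Kellerer and Pferschy (2004), inserting them amounts to one vector merge in each residue class modulo $p$. Here $S(d)$ is the total weight of the $d$ lightest of these items, and only offsets $0\le k-\ell\le m_p$ are allowed.

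Cut a residue class into blocks of $m_p+1$ consecutive positions. The allowed pairs form a triangle within each block and a triangle between consecutive blocks, truncated at the end of the table. Halving decomposes both kinds into rectangles as in Section 3.4. Proposition 3 then gives $O(m_p^\eta(\log W)^\gamma)$ arcs per table entry. Placing the networks for the different profits in series yields

**Corollary 9.** *For a fixed set of items with integer weights at most $W$, $W\ge2$, the effect of recursion (1) on an arbitrary initial table is computed by a pure program of size*

$$O\Big(UB\,(\log W)^\gamma\sum_pm_p^\eta\Big).$$

Recursion (1) itself takes $O(UB\sum_pm_p)$ operations. In the approximation scheme of Kellerer and Pferschy with accuracy $\varepsilon$, there are $O(1/\varepsilon^2)$ table entries, $O(1/\varepsilon^2)$ items and $O((1/\varepsilon)\log(1/\varepsilon))$ distinct profits. After adjusting $\eta$, its table has a pure program of size $O(\varepsilon^{-3-\eta}(\log W)^\gamma)$, compared with $O(\varepsilon^{-4})$ for (1). Thus, when $\log W=(1/\varepsilon)^{o(1)}$, almost the entire saving from vector merging is available without branching on the table. This is a statement about network size; faster approximation schemes are known by other methods (see Chen et al., 2024).

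A network can also carry flow. Consider the transportation problem between two histograms on the grid $\{1,\dots,n\}^r$, with $r$ fixed, $V=n^r$ points, and cost $\sum_{i=1}^rS_i(k_i-\ell_i)$ for moving a unit from $\ell$ to $k$. Auricchio et al. (2018) move one coordinate at a time and obtain a flow model with $rV^{1+1/r}$ arcs. Jacobs and Phillips (2026) use this model to solve the quadratic case in $V^{1+1/r+o(1)}$ time.

The model contains one complete bipartite graph for each of the $rn^{r-1}$ axis-parallel grid lines. If the $S_i$ are convex and integer-valued, each of these graphs can be replaced by the network of Proposition 3. All distances from supply nodes to demand nodes are preserved. By path decomposition, so is the minimum cost of a flow.

Clear the constant denominator and use the total mass as the capacity of every arc. A minimum cost flow on $\mathsf m$ arcs with polynomially bounded integer demands, costs and capacities can be found deterministically in $\mathsf m^{1+o(1)}$ time (van den Brand et al., 2023). We obtain

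**Corollary 10.** *Let $r$ and $\eta$ be fixed and the $S_i$ convex. Suppose that their values and all masses are integers polynomially bounded in $V$. Then the transportation problem has an exact flow model with $O(V^{1+\eta})$ arcs, and its optimal value can be computed deterministically in $O(V^{1+\eta})$ time.*
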